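# CONVEX GAMES, ONE SLICE AT A TIME

Claude

*Autonomous unpublished manuscript*

## I. Background.

In a two-person, zero-sum game one player chooses $x$ from a set $A$, the other chooses $y$ from a set $B$, and the second pays the first $M(x,y)$. A *mixed strategy* is a probability distribution over a player's choices. It has *order at most $k$* if it is carried by $k$ points. It is *$\varepsilon$-effective* if what it guarantees is within $\varepsilon$ of the value of the game, and *optimal* if it guarantees the value itself.

Bohnenblust, Karlin and Shapley [2] studied games in which $B$ is a compact convex set of finite dimension and $M$ is continuous and convex in $y$. They found that, however large $A$ may be, the dimension of $B$ limits the number of strategies that the $x$-player needs to mix. Their result rests on a theorem about families of convex functions. That theorem contains the minimax theorem for finite games, and it implies Helly's theorem on compact convex sets [7]. This note gives it a short proof from first principles.

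## II. Summary and discussion of results.

Let $B$ be compact and convex, of dimension $n$, and let $M$ be continuous and convex in $y$. Suppose that $c=\min_y\sup_x M(x,y)$ is finite, as it is for any bounded pay-off, and that the minimizing points form a set of dimension $p$. The main theorem of [2] says that the game has value $c$, and that the $x$-player has $\varepsilon$-effective strategies of order at most $n-p+1$. If $A$ is compact and $M$ is also continuous in $x$, he has an optimal strategy of that order. All of this is proved in §§III and IV. (From its §III onward, [2] writes $n-1$ for the dimension.)

Section V proves the supplement in [2] that lowers the bound to $n-p$ when the minimizing points lie in the boundary of $B$. There I assume that $\sup_x M(x,y)$ is finite for every $y$, and show that this assumption cannot simply be dropped. The computational procedure of [2] and its description of all the optimal strategies are not treated.

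The earlier proofs known to me obtain the weights of the strategy from one theorem and the bound on its order from another. In [2] the weights come from separation in a space of affine functions, and the bound from Carathéodory's theorem. The shortest route I know runs as follows:

1. Helly's theorem, applied to the sets $\{y: M(x,y)\le c-\varepsilon\}$, selects $n+1$ strategies.
2. The theorem of Fan, Glicksberg and Hoffman [5] supplies their weights.
3. A cross section accounts for $p$.

See [3], [4] and [10, §21] for this circle of ideas. The route is brief when the two theorems are quoted, but they then carry the difficulty. Written out, it needs a minimal subfamily, Radon's partition argument [9], and a separation argument in the space of pay-off vectors.

The proof below replaces all three steps by a single one. Cut $B$ with a hyperplane, solve the problem on the slice, and extend the solution to $B$ with one multiplier. Evaluating at a minimizing point shows that the multiplier is either non-negative, and so is the weight of one new strategy, or negligible, so that no new strategy is needed. No minimax theorem and no theorem of Helly, Radon or Carathéodory is used, openly or by repeating its proof.

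The ingredients are old. Lemma 1.1 is the one-dimensional extension step of the Hahn–Banach theorem, and is akin to Kneser's lemma on two functions [8]. Lemma 1.2 is the standard existence of affine minorants [10, §12]. Induction through a hyperplane section was Helly's own method [6]. It is also close to inductive proofs of Farkas' lemma such as [1], in which a multiplier of the wrong sign requires a further argument. Case 2 below is the cross-section idea of [2], taken one dimension at a time. What I have not seen elsewhere is the choice of slice in Case 1, which rules out the wrong sign and so yields the weights and their number together.

## III. The theorem on convex functions.

Let $B$ be a non-empty compact convex set of dimension $n$ in a Euclidean space. If an affine function $h$ takes both signs on $B$, its *slice* is the set $S=\{y\in B: h(y)=0\}$. This set is non-empty, compact and convex, and has dimension less than $n$.

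**LEMMA 1.1.** *Let $h$ be affine and take both signs on $B$. If a convex function $g$ on $B$ is non-negative on the slice of $h$, then $g+\mu h\ge 0$ on $B$ for some real $\mu$.*

*Proof:* Let $h(u)>0>h(v)$. The segment from $u$ to $v$ meets the slice at the point whose weights on $u$ and $v$ are proportional to $1/h(u)$ and $-1/h(v)$. Since $g$ is convex and is non-negative at that point,

$$-\frac{g(u)}{h(u)}\le-\frac{g(v)}{h(v)}.$$

Take $\mu$ between the supremum of the left side and the infimum of the right side. ∎

**LEMMA 1.2.** *If $\varphi$ is continuous and convex on $B$ and $\varphi(y_0)>0$, there is an affine $h$ with $h\le\varphi$ on $B$ and $h(y_0)>0$.*

*Proof:* Let $(q,t)$ be the point of the closed convex set $\{(y,s): y\in B,\ s\ge\varphi(y)\}$ nearest to $(y_0,0)$, and let $r>0$ be the distance. The nearest-point inequality gives

$$(q-y_0)\cdot(y-y_0)+t\,\varphi(y)\ge r^2\qquad(y\in B).$$

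Putting $y=y_0$ shows that $t>0$. Take $h(y)=\big[r^2-(q-y_0)\cdot(y-y_0)\big]/t$. ∎

Now let a non-empty family of continuous convex functions on $B$ be given, and let $\Phi$ be its supremum, which may take the value $+\infty$. Being lower semi-continuous and convex, $\Phi$ attains its minimum $c$ on a compact convex set $Y$. Write $p=\dim Y$. A *$k$-mixture* is a convex combination of at most $k$ members of the family. Every mixture is at most $\Phi$, and hence at most $c$ on $Y$.

**THEOREM 1.** *If $c$ is finite, then for every $\varepsilon>0$ some $(n-p+1)$-mixture is at least $c-\varepsilon$ throughout $B$.*

*Proof:* Subtract $c$ from every member, so that $c=0$, and use induction on $n$.

*Case 1: $Y$ is a single point $y_0$.* Choose a member $\varphi$ with $\varphi(y_0)+\varepsilon>0$. By Lemma 1.2 there is an affine $h\le\varphi+\varepsilon$ with $h(y_0)>0$. If $h\ge0$ on $B$, then $\varphi$ alone suffices; this settles $n=0$ in particular.

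Otherwise $h$ has a slice $S$. Since $S$ misses $y_0$, the minimum of $\Phi$ over $S$ is positive. By induction, some $n$-mixture $g$ is non-negative on $S$. (If that minimum is $+\infty$, apply the induction hypothesis to finitely many members whose maximum is positive on $S$. They exist because $S$ is compact.) Lemma 1.1 gives $\mu$ with

$$g+\mu h\ge0\quad\text{on }B.\tag{1}$$

Since $g(y_0)\le0<h(y_0)$, we have $\mu\ge0$. Therefore $(g+\mu\varphi)/(1+\mu)$ is an $(n+1)$-mixture, and

$$\frac{g+\mu\varphi}{1+\mu}\ \ge\ \frac{g+\mu h-\mu\varepsilon}{1+\mu}\ \ge\ -\varepsilon .$$

*Case 2: $p>0$.* Take a relative interior point $y_0$ of $Y$, two distinct points $y_\pm$ of $Y$ with midpoint $y_0$, and an affine $h$ with $h(y_\pm)=\pm1$. The slice $S$ of $h$ passes through $y_0$. Hence $\Phi$ has minimum $0$ over $S$, attained on the $(p-1)$-dimensional set $S\cap Y$.

Both dimensions have dropped. So for any $\delta>0$, induction gives an $(n-p+1)$-mixture $g$ with $g+\delta\ge0$ on $S$. Lemma 1.1 gives $\mu$ with

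$$g+\delta+\mu h\ge0\quad\text{on }B.\tag{2}$$

Since $g(y_\pm)\le0$, we have $|\mu|\le\delta$. Thus $g\ge-\delta\,(1+\max_B|h|)$, which is at least $-\varepsilon$ for small $\delta$. ∎

The following supplement is proved in §V.

**COROLLARY 1.1.** *If $\Phi$ is finite on $B$ and $Y$ lies in the relative boundary of $B$, then an $(n-p)$-mixture suffices in Theorem 1.*

## IV. Consequences for games.

Let $A$ be any non-empty set, and let $M(x,\cdot)$ be continuous and convex on $B$ for each $x$ in $A$. Define $\Phi$, $c$, $Y$ and $p$ from this family, and assume that $c$ is finite.

**THEOREM 2.** *The game has value $c$, and the optimal pure strategies of the $y$-player are the points of $Y$. For every $\varepsilon>0$ the $x$-player has an $\varepsilon$-effective strategy of order at most $n-p+1$.*

*Proof:* A pure strategy $y$ holds the pay-off to $c$ exactly when $y\in Y$. A mixture $\sum\lambda_iM(x_i,\cdot)$ is the expected pay-off of the strategy that plays $x_i$ with probability $\lambda_i$. By Theorem 1, such strategies of order at most $n-p+1$ guarantee $c-\varepsilon$ for every $\varepsilon>0$. ∎

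**COROLLARY 2.1.** *If also $A$ is compact and $M$ is continuous in $x$ for each $y$, the $x$-player has an optimal strategy of order at most $n-p+1$.*

*Proof:* Put $k=n-p+1$, and let $\Delta$ be the simplex of $k$ weights. Consider the set of $(\lambda,x_1,\dots,x_k)$ in the compact space $\Delta\times A^k$ for which

$$\sum\lambda_iM(x_i,y)\ge c-\varepsilon\quad\text{for all }y\in B.$$

It is closed and non-empty, and it shrinks as $\varepsilon$ decreases. Some point therefore belongs to it for every $\varepsilon>0$. ∎

**COROLLARY 2.2.** *If, under the hypotheses of Corollary 2.1, $M$ is strictly convex in $y$, the $y$-player has only one optimal mixed strategy.*

*Proof:* The mixture $g\ge c$ from Corollary 2.1 is strictly convex, so it equals $c$ at no more than one point. An optimal distribution for the $y$-player gives $g$ a mean of at most $c$, and must be concentrated at that point. ∎

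**EXAMPLE.** Let $M=(x-y)^2$ on the unit square, so that $c=\tfrac14$ and $y_0=\tfrac12$. In Case 1, with $\varepsilon<\tfrac12$, take $\varphi=y^2-\tfrac14$ (the strategy $x=0$) and $h=y-\tfrac12+\varepsilon$. The slice is the point $\tfrac12-\varepsilon$, where $g=(1-y)^2-\tfrac14$ (the strategy $x=1$) is positive. Inequality (1) holds with $\mu=1$. The result is the optimal strategy, which plays $0$ and $1$ with equal probability.

## V. Sharpening at the boundary.

The same two cases prove Corollary 1.1, with a different slice in the first.

*Proof of Corollary 1.1:* Again let $c=0$. A hyperplane supporting $B$ at a relative interior point of $Y$ gives an affine function $\ell\ge0$ on $B$ that vanishes on $Y$ and equals $1$ at some point $b$ of $B$. We show by induction on $n$ that an $(n-p)$-mixture suffices whenever such an $\ell$ exists.

Suppose that $Y=\{y_0\}$. Take $h=\eta-\ell$ with $0<\eta<1$, so that $h(y_0)>0>h(b)$. The derivation of (1) used nothing else about $h$. It therefore gives an $n$-mixture $g$ and $\mu\ge0$ with $g+\mu h\ge0$ on $B$. At $b$ this yields $\mu(1-\eta)\le\Phi(b)$. Since $h\le\eta$,

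$$g\ \ge\ -\mu\eta\ \ge\ -\frac{\eta\,\Phi(b)}{1-\eta},$$

which is at least $-\varepsilon$ for small $\eta$.

Suppose that $p>0$, and take the slice $S$ of Case 2. One of the segments from $b$ to $y_+$ and $y_-$ meets $S$ at a point where $\ell>0$. The induction hypothesis thus applies to $S$ and supplies an $(n-p)$-mixture, and (2) finishes the proof as before. ∎

Consequently, when $M$ is bounded and $Y$ lies in the relative boundary of $B$, the order in Theorem 2 and Corollary 2.1 may be reduced to $n-p$.

The corresponding corollary of [2] states no finiteness hypothesis, although the pay-offs in that paper's games are bounded. Some such hypothesis is needed. On $B=[0,1]$, take the functions $-y$ and $jy-1$ for $j=1,2,\dots$. Then $\Phi(0)=0$ and $\Phi=+\infty$ elsewhere, so $Y=\{0\}$ and $n-p=1$. Yet every single member has minimum $-1$.
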